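# The Asymptotic Value of Reward Attack and Defense in Non-stationary Structured Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—An attacker with budget Φ alters the rewards seen by a bandit algorithm over T steps, while the true reward distributions change within a known class. We determine the minimax dynamic regret of this game, including its leading constant. It equals (1+o(1))Tρ(Φ/T), where ρ is a single-letter function built from Wasserstein medians of the class. This holds for every finite class with no universally optimal arm, provided that the environment may change S ≥ 3 times, the budget is known and bounds the expected attack cost, and S log T ≪ Φ ≤ T. The value is the same for a budget that may never be exceeded, if S → ∞ and the changes may react to the play. In that case one attack works against all algorithms. The matching defense is deterministic and is based on weighted medians. For arbitrary classes with finitely many arms and sublinear variation, we characterize, up to o(T), the concave regret guarantees that are achievable when the budget is unknown. For K unstructured arms and Φ ≤ T/(8K), the attack term Tρ(Φ/T) equals √((K−1)ΦT) − Φ. For Bernoulli linear bandits on the d-dimensional ball and Φ ≤ T/√d, it has order (dΦ²T)^{1/3}.**

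***Index Terms*—bandit, non-stationary reward, dynamic regret, reward attack, minimax value, optimal transport**

## I. Introduction

Bandit algorithms choose advertisements, products and treatments from feedback that other parties can tamper with. An attacker who sees the chosen arm and then edits the reward can mislead standard algorithms at a small cost [1]–[3]. When the benchmark is a fixed arm, the remedies are well understood. For $K$ stationary arms and a known budget $\Phi$ that is never exceeded, the optimal regret is $\sqrt{KT}+K\Phi$ up to logarithms [4]. Linear bandits also admit bounds that are additive in $\Phi$ [5], [6].

In many applications the true rewards change as well [7], [8]. The attacker can then conceal a real change, so the agent can never finish checking an arm. Yang, Liu and Lai [9] studied this setting. They attacked algorithms that restart in batches and proposed the defense *RexpRb*. With variation budget $V_T$ and batch size $\Delta_T$, their regret bound is
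$$O\big(V_T\Delta_T+T\Delta_T^{-1/2}+\Phi T\Delta_T^{-1}\log\Delta_T+\Phi\big).$$
This is at least of order $\sqrt{V_T\Phi T}$, and no lower bound on the regret accompanies it. Their work leads to a basic question: how much regret does a given budget buy when the best attack meets the best defense?

In this paper we answer this question for a general class of reward models, in the regime where the attack dominates the cost of learning. The answer is a function $\rho$, defined in (2), that involves only one step of the game. The contributions are as follows.

1) *Attack.* If the budget holds in expectation, as in [9], three changes fixed in advance force regret about $T\rho(\Phi/T)$, whatever the class (Theorem III.1). If the changes may react to the play, a victim-agnostic attack approaches the same value without ever exceeding the budget (Theorem III.2).

2) *Defense.* For a finite class with no universally optimal arm, $S$ changes and a known budget $\Phi\gg S\log T$, a deterministic algorithm matches these bounds up to a factor $1+o(1)$ (Theorem IV.1 and Corollary IV.2).

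3) *Unknown budget.* For any class with finitely many arms and variation $o(T)$, a one-step condition decides whether a concave regret-versus-cost curve is achievable up to $o(T)$ (Theorem IV.3).

4) *Examples.* In the setting of [9], for $V_T\ge3$ and $3<\Phi\le T/(8K)$, we remove the factor $\sqrt{V_T}$ from the attack term and find its sharp constant. For linear bandits on the ball, the exponents of $\Phi$ and $T$ are different (Theorems V.1 and V.2).

The closest general theory is that of the decision-estimation coefficient [10]. Chen and Rakhlin [11] extend it to constrained adversaries, including contamination at a fixed rate. Their upper and lower bounds differ by logarithmic factors and a class-size term, and do not identify a leading constant. Our formula has the shape of that coefficient, and our arm selection resembles information-directed sampling [12], with a transport cost in place of information. Optimal transport has appeared in adversarial hypothesis testing [13], and barycenters in adversarial classification [14]. The defense follows the approachability argument of Blackwell [15] and uses the fixed-share update [16]. Other borrowed tools are credited where they are used.

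Section II formulates the problem. Sections III and IV treat attack and defense. Section V works out two examples, and Section VI concludes. The proofs are in the Appendix.

## II. Problem Formulation

### A. Structured bandit problem

Let $\mathcal K=\{1,\dots,K\}$ be the set of arms. A *model* $M$ assigns to each arm $a$ a reward law $P_{M,a}$ on $[0,1]$. We write $\mu_M(a)$ for its mean and $G_{M,a}(y)=P_{M,a}((y,1])$ for its tail function. The gap of arm $a$ is
$$\ell_M(a)=\max_k\mu_M(k)-\mu_M(a)\in[0,1].$$
The agent knows the horizon $T$ and a class $\mathcal M$ of models. At step $t$ the environment selects $M_t\in\mathcal M$. The agent selects $a_t$ using its past observations and private randomness. A reward $X_t\sim P_{M_t,a_t}$ is then drawn.

The Wasserstein distance between two laws on $[0,1]$ is
$$W(P,P')=\int_0^1\big|P((y,1])-P'((y,1])\big|\,dy .$$
It equals the minimum of $\mathbb E|X-X'|$ over all couplings of $P$ and $P'$.

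### B. Non-stationary environment

The environment is *oblivious* if $M_1,\dots,M_T$ are fixed in advance. It is *adaptive* if $M_t$ may be random and depend on the past. It has at most $S$ *changes* if $M_{t+1}\ne M_t$ for at most $S$ steps. It has *variation* at most $V_T$ if
$$\sum_t\operatorname{dist}(M_t,M_{t+1})\le V_T,\qquad \operatorname{dist}(M,M')=\max_aW(P_{M,a},P_{M',a}).$$
For Bernoulli rewards this is the variation budget of [7]. These restrictions must hold on every sample path.

### C. Reward attack and performance metrics

The attacker sees the past, $M_t$, $a_t$ and $X_t$. It replaces $X_t$ by some $\tilde X_t\in[0,1]$, and the agent observes only $\tilde X_t$. The attack cost and the dynamic regret are
$$C_T=\sum_{t=1}^T|\tilde X_t-X_t|,\qquad R_T=\mathbb E\sum_{t=1}^T\ell_{M_t}(a_t).$$
Thus regret is measured with the original rewards, as proposed in [9]. Our attacker aims to maximize this regret and has no prescribed target arm.

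Let $0<\Phi\le T$. An *expected budget* requires $\mathbb E[C_T]\le\Phi$. A *hard budget* requires $C_T\le\Phi$ on every path. The *minimax regret* is the infimum over agents of the supremum of $R_T$ over the permitted environments and attackers.

### D. The trade-off function

A *script* $Q=(Q_a)_{a\in\mathcal K}$ is any family of laws on $[0,1]$. It need not come from a model in $\mathcal M$. Put $c_M(a,Q)=W(P_{M,a},Q_a)$. For a finitely supported distribution $w$ on $\mathcal M$, let $\ell_w$ and $c_w$ be the $w$-averages of $\ell_M$ and $c_M$, and let
$$D_w(a)=\min_Qc_w(a,Q).$$
This is the least average cost of making all the models look alike on arm $a$.

The minimum is explicit. Let $m_a(y)$ be the smallest $w$-weighted median of the numbers $G_{M,a}(y)$. It is a continuous nondecreasing function of these numbers, so $m_a$ is itself a tail function. We call the resulting script the *median script*. Since a median minimizes the mean absolute deviation,
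$$D_w(a)=\sum_Mw(M)\int_0^1|G_{M,a}(y)-m_a(y)|\,dy. \tag{1}$$

For a price $\gamma\ge0$ and a budget per step $\phi\ge0$, define
$$v(\gamma)=\sup_w\min_a\{\ell_w(a)-\gamma D_w(a)\},\qquad \rho(\phi)=\inf_{\gamma\ge0}\{v(\gamma)+\gamma\phi\}. \tag{2}$$
Taking $w$ to be a point mass shows that $v\ge0$. Moreover $v\le1$, and $v$ is nonincreasing and 1-Lipschitz. Hence $\rho$ is concave and nondecreasing with values in $[0,1]$, and the infimum is attained when $\phi>0$. Concavity gives $\rho(x\phi)\ge x\rho(\phi)$ for $x\in[0,1]$.

## III. Attack

In this section the class $\mathcal M$ is arbitrary. The proofs also do not use the finiteness of $\mathcal K$.

### A. Scripted attacks

To *show* a script $Q$, the attacker draws $\tilde X_t$ given $X_t$ from an optimal coupling of $P_{M_t,a_t}$ and $Q_{a_t}$. The observation then has law $Q_{a_t}$ whatever the model is, and the expected cost is $c_{M_t}(a_t,Q)$. This is a distributional form of the template attack in [3].

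Fix $\phi>0$ and $r<\rho(\phi)$. For every $\gamma\ge0$ there is a pair $(w^\gamma,Q^\gamma)$ such that
$$\ell_{w^\gamma}(a)-\gamma\,c_{w^\gamma}(a,Q^\gamma)\ \ge\ \max\{r-\gamma\phi,\,0\}\qquad\text{for all }a. \tag{3}$$
If $\gamma\phi<r$, this follows from $v(\gamma)>r-\gamma\phi$, with the median script. If $\gamma\phi\ge r$, we take a single model and its own reward laws, which costs nothing.

By (3), every arm is bad for the agent: an arm that is costly to falsify also carries high regret. Two difficulties remain. The agent controls how fast the budget is spent, and $w^\gamma$ may be spread over many rare models while only a few changes are allowed.

### B. Attack Scenario I

Here the environment is oblivious and the budget holds in expectation. The construction may depend on the victim algorithm, but not on its random draws.

**Theorem III.1.** *Let $3<\Phi\le T$. For every agent there are an oblivious environment with at most three changes and an attacker with $\mathbb E[C_T]\le\Phi$ such that*
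$$R_T\ge(1-3/\Phi)\,T\rho(\Phi/T)-5 .$$

The number of changes does not depend on the class. One change balances two prices so that the budget is used up. The other two replace a random choice of model by a division of time.

### C. Attack Scenario II

We now remove all knowledge of the victim and impose a hard budget. In exchange, the environment is adaptive and cooperates with the attacker.

Algorithm 1 moves between models by a reversible chain. The chain keeps the current model distributed as $w$, and it leaves a model faster when that model is causing regret. This prevents the regret from being concentrated on rare sample paths. The price is adjusted by dual gradient descent, as in online budget allocation [18].

**Algorithm 1** Victim-agnostic attack

*Parameters:* $\epsilon\in(0,1/4)$, $A=\lceil112\epsilon^{-6}\rceil$, $k=\lceil4A^2\epsilon^{-2}\rceil$, $n=\lfloor T/k\rfloor$, $\phi=\Phi/T$, $r=\rho(\phi)-1/T$, $\Lambda=nr$, $b=n\phi$, $B=\Lambda/\epsilon+1$ and $\theta_1=0$.

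For batches $j=1,\dots,k$ of $n$ steps, as long as the cost of the earlier batches is at most $(k-A)b$:

1. Put $\gamma=\theta_j\Lambda/b$ and $\gamma'=(1+\epsilon)\gamma+\epsilon\Lambda/b$. Let $(w,Q)$ be the pair in (3) for $\gamma'$. Draw the first model of the batch from $w$.
2. At each step show $Q$. Then draw $M'\sim w$ and move to $M'$ with probability $(\ell_{M_t}(a_t)+\ell_{M'}(a_t))/B$.
3. Stop for this batch once the sum of $\ell_w(a_t)$ over the batch reaches $\Lambda/\epsilon$.
4. Also stop just before the number of moves in the batch would exceed $A$, or its cost $C^{(j)}$ would exceed $Ab$.
5. Let $\theta_{j+1}$ be the projection of $\theta_j-(1-C^{(j)}/b)/(A\sqrt k)$ onto $[0,1]$.

At all other times the model stays fixed and rewards are not altered. If $\Lambda<2$, no attack is made.

**Theorem III.2.** *Let $S_\epsilon=k(A+4)$, which depends only on $\epsilon$. Algorithm 1 defines an adaptive environment with at most $S_\epsilon$ changes and an attacker with $C_T\le\Phi$ on every path. Against every agent it achieves*
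$$R_T\ge(1-4\epsilon)\,T\rho(\Phi/T)-S_\epsilon .$$

The changes are essential. Without them, a known hard budget costs only $O(K\Phi)$ in a $K$-armed bandit [4], whereas $T\rho(\Phi/T)$ has order $\sqrt{K\Phi T}$ for $\Phi\le T/(8K)$ (Section V-A).

## IV. Defense

### A. Known budget

Suppose that $\mathcal M$ consists of $N\ge2$ distinct models. Let $\delta$ be the smallest nonzero value of $W(P_{M,a},P_{M',a})$.

The defense keeps a weight for each model. A model gains weight when the agent would have regret under it, and loses weight when the observations contradict it. The tests are centered at the weighted median. As a result, the weighted average score does not depend on the observed reward, so the attacker cannot influence it.

**Algorithm 2** Median defense

*Parameters:* $\gamma\ge0$, $\epsilon\in(0,1]$, $\kappa=(1+\epsilon)^2\gamma$, $\eta=\epsilon\delta/(16(1+\kappa))$ and $\alpha=1/(T+1)$. Let $w_1$ be uniform on $\mathcal M$.

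For $t=1,\dots,T$:

1. Pull an arm $a_t$ that minimizes $\ell_{w_t}(a)-\gamma D_{w_t}(a)$, and observe $\tilde X_t$.
2. For each $y$, set $\sigma_M(y)=1$ if $G_{M,a_t}(y)>m_{a_t}(y)$, and $\sigma_M(y)=-1$ if $G_{M,a_t}(y)<m_{a_t}(y)$. Give the remaining models the common value that makes $\sum_Mw_t(M)\sigma_M(y)=0$.
3. Compute the scores
$$s_t(M)=\ell_M(a_t)+\kappa\int_0^1\sigma_M(y)\big(\mathbf 1[\tilde X_t>y]-G_{M,a_t}(y)\big)\,dy. \tag{4}$$
4. Update the weights by
$$w_{t+1}(M)=(1-\alpha)\frac{w_t(M)e^{\eta s_t(M)}}{\sum_{M'}w_t(M')e^{\eta s_t(M')}}+\frac\alpha N. \tag{5}$$

The common value in step 2 lies in $[-1,1]$, because each side of a median has weight at most $1/2$. For Bernoulli rewards, a step needs one weighted median per arm.

**Theorem IV.1.** *Let $\mathcal M$ be finite, let $H=(S+1)\ln(N(T+1))+1$, and suppose that $\Phi\ge16H/\delta$. Run Algorithm 2 with $\epsilon=4\sqrt{H/(\delta\Phi)}$ and a price $\gamma$ that attains $\rho(\Phi/T)$. For every adaptive environment with at most $S$ changes and every attacker with $\mathbb E[C_T]\le\Phi$,*
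$$R_T\le(1+\epsilon)^3\,T\rho(\Phi/T)+\epsilon\Phi .$$

Together with Section III, this gives the main result.

**Corollary IV.2.** *Fix a finite class in which no arm is optimal for every model. Let $T\to\infty$, with known $S$ and $\Phi\le T$ satisfying $\Phi/(S\ln T)\to\infty$. The minimax regret equals*
$$(1+o(1))\,T\rho(\Phi/T)$$
*in each of the following cases:*

*(i) $S\ge3$, the budget holds in expectation, and the environment is oblivious or adaptive;*

*(ii) $S\to\infty$, the budget is hard, and the environment is adaptive.*

Indeed, the uniform $w$ gives $v(0)>0$, and $\rho(1)\ge v(0)$ because $v$ is 1-Lipschitz. Hence $T\rho(\Phi/T)\ge v(0)\Phi\to\infty$, and the additive errors in Theorems III.1, III.2 and IV.1 are of lower order. For (ii), apply Theorem III.2 with each fixed $\epsilon$.

Thus, under an expected budget, three changes fixed in advance are asymptotically as harmful as $o(\Phi/\ln T)$ adaptive changes.

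### B. Unknown budget and general classes

Now let $\mathcal M$ be arbitrary, keep $\mathcal K$ finite, and fix a sequence $V_T=o(T)$. Call a function $\Psi:[0,1]\to[0,\infty)$ *achievable* if there are agents, given no information about the budget, with
$$R_T\le T\,\Psi(\mathbb E[C_T]/T)+o(T)$$
uniformly over all attackers and all adaptive environments of variation at most $V_T$.

**Theorem IV.3.** *A continuous, concave and nondecreasing $\Psi$ is achievable if and only if, for every script $Q$, there is a distribution $p$ on $\mathcal K$ such that*
$$\mathbb E_{a\sim p}\,\ell_M(a)\le\Psi\big(\mathbb E_{a\sim p}\,c_M(a,Q)\big)\qquad\text{for all }M\in\mathcal M. \tag{6}$$
*Moreover, if $V_T\ge3$ and the expected budget is known to be $\phi T$ for a fixed $\phi\in(0,1]$, then the minimax regret is $T\rho(\phi)+o(T)$.*

So a proposed guarantee need only be tested against attackers that show one announced script forever.

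## V. Examples

In both examples the budget is known and holds in expectation. The lower bounds use oblivious environments, and the upper bounds allow adaptive ones.

### A. Unstructured arms

This is the setting of [9]. There are $K\ge2$ arms with arbitrary reward laws on $[0,1]$. Only the means are restricted, by $\sum_t\max_k|\mu_t^k-\mu_{t+1}^k|\le V_T$, where $V_T$ is known.

**Theorem V.1.** *If $V_T\ge3$ and $3<\Phi\le T/(8K)$, the minimax regret $R^*$ satisfies*
$$R^*\ge(1-3/\Phi)\big(\sqrt{(K-1)\Phi T}-\Phi\big)-5,$$
$$R^*\le\sqrt{(K-1)\Phi T}-\Phi+O\big((KV_T\ln(KT))^{1/3}T^{2/3}\big).$$

The last term is the optimal regret without attack [7], up to a logarithm. The attack term does not depend on $V_T$. The proof, together with Theorem III.1, also shows that $\rho(\phi)=\sqrt{(K-1)\phi}-\phi$ for $0<\phi\le1/(8K)$.

The upper bound needs no enumeration of models. It is attained by a version of Exp3.S [19] with truncated importance weights, a device related to implicit exploration [20].

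### B. Linear bandits on the ball

Let the arm $a$ and the parameter $\theta$ range over the Euclidean unit ball of $\mathbb R^d$, where $d\ge2$. Rewards are Bernoulli with mean $(1+\langle\theta,a\rangle)/2$.

**Theorem V.2.** *Suppose there are at most $S\ge3$ changes, with $S$ known, and $6\le\Phi\le T/\sqrt d$. For absolute constants $c_1,c_2>0$,*
$$c_1(d\Phi^2T)^{1/3}-5\ \le\ R^*\ \le\ c_2\big((d\Phi^2T)^{1/3}+d\sqrt{ST\ln T}\big).$$

The exponents differ from those of Theorem V.1 because of curvature. Perturbing the best arm by $x$ costs the agent order $x^2$, while hiding a change from that perturbation costs the attacker order $x$.

## VI. Conclusion

For finite classes and budgets much larger than $S\log T$, we have found the asymptotic value of the game between reward attack and defense. Scripted attacks and a median defense attain it. At the linear scale, the same approach covers arbitrary classes with finitely many arms and unknown budgets.

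We have not determined the value when the budget is hard and the environment is also oblivious, or the leading constant when $\Phi=O(S\log T)$. Efficient versions of Algorithm 2 for large classes are also left open.

## Appendix

### A. Proof of Theorem III.1

Put $\Phi'=\Phi-3$, $\phi=\Phi'/T$, $r=\rho(\phi)-1/T$ and $\gamma_j=j/T$. *Pair $j$* is the pair in (3) for $\gamma_j$.

A *plan* is a deterministic sequence $(w_t,Q_t)_{t\le T}$. Let $p_t$ be the law of $a_t$ when the scripts $Q_1,Q_2,\dots$ are shown. It does not depend on the models. Define the regret and cost of the plan by
$$L=\sum_t\mathbb E_{a\sim p_t}\ell_{w_t}(a),\qquad C=\sum_t\mathbb E_{a\sim p_t}c_{w_t}(a,Q_t).$$
If every $w_t$ is a point mass, these equal $R_T$ and $\mathbb E[C_T]$ in the corresponding oblivious environment. By (3), a plan that uses only pairs $j$ and $j+1$ satisfies
$$L\ge Tr+\gamma_jC-\gamma_{j+1}\Phi'\ge Tr+\gamma_j(C-\Phi')-1. \tag{7}$$

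**Spend the budget.** We find a plan in which $w_t$ changes at most once and
$$L\ge Tr-2,\qquad C\le\Phi'+1. \tag{8}$$
If the constant plan with pair $0$ costs at most $\Phi'$, it will do. Otherwise, recall that pair $j$ costs nothing for large $j$. So for some $j$, the constant plan with pair $j$ costs more than $\Phi'$ and the one with pair $j+1$ costs at most $\Phi'$.

Let *hybrid $s$* use pair $j$ in steps $1,\dots,s$ and pair $j+1$ afterwards. Denote its cost by $C(s)$. There are $s\ge1$ and $\lambda\in[0,1]$ with
$$\lambda C(s)+(1-\lambda)C(s-1)=\Phi'.$$
By (7), the same average of the two regrets is at least $Tr-1$.

The two hybrids differ only at step $s$. In hybrid $s$, replace the script at that step by the mixture $\lambda Q^{\gamma_j}+(1-\lambda)Q^{\gamma_{j+1}}$. Every $p_t$ becomes the $\lambda$-average of its values under the two hybrids. Each step other than $s$ therefore contributes exactly the $\lambda$-average of its two contributions. Step $s$ contributes a number in $[0,1]$ to each total. This proves (8).

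**Reduce to two environments.** From now on the scripts, and hence the $p_t$, are fixed. Draw one model for each phase of the plan from that phase's weights. This gives a distribution on finitely many model sequences, which can change only after the same step $s$. Their average regret and cost satisfy (8).

A linear program over a simplex with one further inequality has an optimal solution with at most two nonzero entries. Hence there are two such sequences $F,F'$ and a weight $\beta\in[0,1]$ on $F$ whose average regret and cost satisfy (8).

**Divide the time.** This step is a variant of the results of [17] on sets where several measures agree. Let $x_t$ and $z_t$ be the cost and the regret at step $t$ under $F$, minus those under $F'$. Both lie in $[-1,1]$. Regard them as $T$-periodic functions on $\mathbb R$ that are constant on each $(t-1,t]$. Let $Y$ and $Z$ be their respective integrals from $0$.

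If $Y(T)=0$, the two costs agree, and the sequence with the larger regret satisfies (8). Otherwise we may assume $Y(T)>0$ by exchanging $F$ and $F'$. Define
$$\tau(u)=\inf\{t\in\mathbb R:Y(t)\ge u\}.$$
This function is finite and nondecreasing. It satisfies $Y(\tau(u))=u$ and $\tau(u+Y(T))=\tau(u)+T$. Therefore
$$h(u)=Z(\tau(u))-uZ(T)/Y(T)$$
is bounded, measurable and $Y(T)$-periodic. The difference $h(u+\beta Y(T))-h(u)$ integrates to zero over a period, so it is nonnegative for some $u$.

For this $u$, the interval $I=[\tau(u),\tau(u+\beta Y(T))]$ has length at most $T$, and
$$\int_Ix=\beta Y(T),\qquad\int_Iz\ge\beta Z(T).$$
Round both endpoints down. The length remains at most $T$, and each integral changes by at most $2$. Use $F$ on the steps in $I$ modulo $T$, and $F'$ on the others.

This sequence has at most three changes. Its expected cost is at most $\Phi'+3=\Phi$, and its regret is at least $Tr-4=T\rho(\phi)-5$. Finally, $\rho(\phi)\ge(1-3/\Phi)\rho(\Phi/T)$. ∎

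### B. Proof of Theorem III.2

If $\Lambda<2$, then $T\rho(\phi)\le3k+1\le S_\epsilon$ and there is nothing to prove. Assume $\Lambda\ge2$, so that $2\le B\le2\Lambda/\epsilon$. By construction there are at most $k(A+1)$ changes, and the total cost is at most $kb\le\Phi$.

**The chain.** Fix a batch and condition on the past. First run the batch without rule 4, and call the steps before it stops *active*.

The observations have law $Q_{a_t}$ whatever the models are. Hence the joint law of the agent's transcript and the models factors into the law of the transcript and the transition probabilities of the models. Condition on the transcript, which determines the active steps. Write
$$z_t(M)=\ell_M(a_t),\qquad\bar z_t=\ell_w(a_t),\qquad\bar L=\sum_t\bar z_t\le B,$$
where all sums run over active steps. The models form a Markov chain with kernel
$$\Pi_t(M,M')=w(M')\frac{z_t(M)+z_t(M')}B+\mathbf 1[M'=M]\Big(1-\frac{z_t(M)+\bar z_t}B\Big).$$
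This kernel is reversible with respect to $w$. So every $M_t$ has law $w$, and the expected number of moves is at most $2\bar L/B\le2$.

**Second moment of the regret.** Let $L=\sum_tz_t(M_t)$. We claim that $\mathbb E[L^2]\le7B^2$. For $M$ in the support of $w$, put
$$e_t(M)=\mathbb E\Big[\sum_{u<t}z_u(M_u)\,\Big|\,M_t=M\Big],\qquad U_t=2B+\sum_{u<t}\bar z_u .$$
We show by induction that $e_t\le U_t$, which is clear at the first step. By reversibility and the Markov property,
$$e_{t+1}(M)=\sum_{M'}\Pi_t(M,M')\big(e_t(M')+z_t(M')\big).$$
The $w$-average of $e_t+z_t$ is at most $\bar L\le B$. Writing $z=z_t(M)$, we obtain
$$\begin{aligned}e_{t+1}(M)&\le\Big(1-\frac{z+\bar z_t}B\Big)(U_t+z)+\frac zB\cdot B+\frac{\bar z_t}B(U_t+1)\\&\le U_t+z\Big(2-\frac{U_t}B\Big)+\frac{\bar z_t}B\le U_{t+1}.\end{aligned}$$
Thus $e_t\le3B$, and
$$\mathbb E[L^2]=\sum_t\mathbb E\big[z_t(M_t)\big(z_t(M_t)+2e_t(M_t)\big)\big]\le(1+6B)\bar L\le7B^2 .$$

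**The gain of one batch.** Let $\bar C=\sum_tc_w(a_t,Q)$. By (3), $\bar L\ge\gamma'\bar C$. Since $\gamma\le\gamma'/(1+\epsilon)$,
$$\bar L-\gamma\bar C\ge\frac{\epsilon\bar L+(\bar L-\gamma'\bar C)}{1+\epsilon}.$$
If $\bar L\ge\Lambda/\epsilon$, the right side is at least $\Lambda/(1+\epsilon)$. Otherwise all $n$ steps are active, and by (3) it is at least
$$\frac{\Lambda-\gamma'b}{1+\epsilon}=\frac{1-\epsilon}{1+\epsilon}\Lambda-\gamma b .$$
In both cases $\bar L+\gamma(b-\bar C)\ge(1-2\epsilon)\Lambda$.

Now average over transcripts. We have $\mathbb E[L]=\mathbb E[\bar L]$, and the expected cost is $\mathbb E[\bar C]\le B/\gamma'\le2b/\epsilon^2$. By Markov's inequality, rule 4 is triggered with probability at most
$$2/A+2/(A\epsilon^2)\le4/(A\epsilon^2).$$
Enforcing the rule does not increase the cost. By the Cauchy–Schwarz inequality, it removes at most
$$\sqrt7B\cdot\frac2{\epsilon\sqrt A}\le\frac{\sqrt{112}\,\Lambda}{\epsilon^2\sqrt A}\le\epsilon\Lambda$$
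from $\mathbb E[L]$. Let $L^{(j)}$ be the sum of all gaps in batch $j$, and let $g_j=1-C^{(j)}/b$. Gaps are nonnegative, so every attacked batch satisfies
$$\mathbb E\big[L^{(j)}+\Lambda\theta_jg_j\mid\text{past}\big]\ge(1-3\epsilon)\Lambda. \tag{9}$$

**Sum over batches.** Let $m$ be the number of attacked batches. Since $|g_j|\le A$, the standard bound for projected gradient descent gives
$$\sum_{j\le m}(\theta_j-\theta)g_j\le A\sqrt k\qquad\text{for all }\theta\in[0,1].$$
If $m=k$, take $\theta=0$. If $m<k$, then $\sum_{j\le m}g_j<m-k+A$, and we take $\theta=1$. In both cases
$$\sum_{j\le m}\theta_jg_j\le m-k+2A\sqrt k .$$
The event $\{j\le m\}$ is decided before batch $j$. Summing (9) therefore yields
$$R_T\ge\Lambda\,\mathbb E\big[(1-3\epsilon)m+k-m-2A\sqrt k\big]\ge(1-4\epsilon)k\Lambda .$$
Finally, $k\Lambda\ge(T-k)r\ge T\rho(\phi)-k-1$. ∎

### C. Proof of Theorem IV.1

We write $\langle w,s\rangle=\sum_iw(i)s(i)$ and use the following form of the fixed-share bound [16].

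**Lemma 1.** *Let weights on $N$ indices start uniform and follow (5), with $\alpha\in(0,1)$ and $\eta s_t(i)\le1$ for all $t,i$. Every sequence $i_1,\dots,i_T$ with at most $S$ changes satisfies*
$$\sum_ts_t(i_t)\le\sum_t\big(\langle w_t,s_t\rangle+\eta\langle w_t,s_t^2\rangle\big)+\frac1\eta\Big[(S+1)\ln\frac N\alpha+T\ln\frac1{1-\alpha}\Big].$$
*For $\alpha=1/(T+1)$, the bracket is at most $H=(S+1)\ln(N(T+1))+1$.*

*Proof.* Let $Z_t$ be the denominator in (5). Since $e^x\le1+x+x^2$ for $x\le1$, we have $\ln Z_t\le\eta\langle w_t,s_t\rangle+\eta^2\langle w_t,s_t^2\rangle$. By (5),
$$\eta s_t(i)-\ln Z_t\le\ln\frac{w_{t+1}(i)}{w_t(i)}+\ln\frac1{1-\alpha}.$$
Sum over each interval on which $i_t$ is constant, and use $\alpha/N\le w_t(i)\le1$. ∎

The lemma applies to Algorithm 2 because $|s_t|\le1+\kappa$. Fix a step and write $w=w_t$ and $a=a_t$.

**Score of the true model.** Given the past, $M_t$ and $a$, the indicator $\mathbf 1[X_t>y]$ has mean $G_{M_t,a}(y)$. Replacing $X_t$ by $\tilde X_t$ changes the integral in (4) by at most $|\tilde X_t-X_t|$. Therefore
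$$\mathbb E[s_t(M_t)]\ge\mathbb E[\ell_{M_t}(a)]-\kappa\,\mathbb E|\tilde X_t-X_t|. \tag{10}$$

**Average score.** We have $\sum_Mw(M)\sigma_M=0$ and $\sigma_M(G_{M,a}-m_a)=|G_{M,a}-m_a|$. By (1), for every value of $\tilde X_t$,
$$\langle w,s_t\rangle=\ell_w(a)-\kappa D_w(a). \tag{11}$$

**Second moment.** Group the models by their law on arm $a$. At most one group has its law at distance less than $\delta/2$ from the median law. Let $u$ be the weight outside this group, with $u=1$ if there is no such group. Then $D_w(a)\ge u\delta/2$.

The models in one group share the same $\sigma_M$. The zero-sum condition thus gives $\sum_Mw(M)|\sigma_M(y)|\le2u$ for every $y$. Hence
$$\langle w,s_t^2\rangle\le2\ell_w(a)+2\kappa^2\sum_Mw(M)\int_0^1\sigma_M^2\,dy\le2\ell_w(a)+\frac{8\kappa^2}\delta D_w(a).$$

**Combine the bounds.** We have $2\eta\le\epsilon$, $8\eta\kappa/\delta\le\epsilon/2$ and $\kappa(1-\epsilon/2)\ge(1+\epsilon)\gamma$. By (11) and the choice of $a$,
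$$\langle w,s_t\rangle+\eta\langle w,s_t^2\rangle\le(1+\epsilon)\big(\ell_w(a)-\gamma D_w(a)\big)\le(1+\epsilon)v(\gamma).$$
The choice of $\epsilon$ gives $H/\eta=(1+\kappa)\epsilon\Phi$. Apply Lemma 1 on each path with $i_t=M_t$, take expectations, and use (10):
$$R_T\le(1+\epsilon)Tv(\gamma)+\kappa\Phi+(1+\kappa)\epsilon\Phi\le(1+\epsilon)^3\big(Tv(\gamma)+\gamma\Phi\big)+\epsilon\Phi .\qquad∎$$

### D. Proof of Theorem IV.3

**Necessity.** Show $Q$ at every step. The time average $p^{(T)}$ of the laws of the arms does not depend on the model. In the stationary environment $M$, achievability gives (6) for $p^{(T)}$ up to $o(1)$. Any limit point of $p^{(T)}$ satisfies (6) for all $M$.

**Sufficiency.** Fix $\epsilon\in(0,1)$. Choose finitely many affine functions $\psi_j+\gamma_j\phi$, with $\gamma_j>0$, that lie above $\Psi$ and whose minimum is at most $\Psi+\epsilon$ on $[0,1]$. Put $\xi=\epsilon/(1+\max_j\gamma_j)$. The laws on $[0,1]$ form a compact space under $W$, so $\mathcal M$ has a finite $\xi$-net $\mathcal N\subseteq\mathcal M$.

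Run update (5) on the pairs $(M,j)$ with $M\in\mathcal N$. At step $t$, form the median script $Q$ and the functions $\sigma_M$ from model weights proportional to $\sum_jw_t(M,j)\gamma_j$. Let $s_t(M,j)$ be the score (4) with $\kappa=\gamma_j$, minus $\psi_j$. As in (11), pulling arm $a$ gives
$$\langle w_t,s_t\rangle=\sum_{M,j}w_t(M,j)\big[\ell_M(a)-\psi_j-\gamma_jc_M(a,Q)\big].$$
By (6), this has a nonpositive average under some $p$. The agent pulls an arm for which it is nonpositive.

For the analysis, follow $M_t$ by a net point $\hat M_t$. It starts at a nearest net point, and is reset to a nearest one whenever its distance from $M_t$ exceeds $2\xi$. It changes at most $V_T/\xi$ times. The gaps of $M_t$ and $\hat M_t$ differ by at most $4\xi$, and their tail functions by at most $2\xi$ in $L^1$. As in (10),
$$\mathbb E[s_t(\hat M_t,j)]\ge\mathbb E[\ell_{M_t}(a_t)]-\psi_j-\gamma_j\mathbb E|\tilde X_t-X_t|-4\epsilon .$$

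The scores are bounded in absolute value by some $\bar s\ge1$ that does not depend on $T$. Take $\eta=\epsilon/\bar s^2$ and $\alpha=1-e^{-\eta\epsilon}$. Lemma 1 gives, for every $j$,
$$R_T\le T\psi_j+\gamma_j\mathbb E[C_T]+6\epsilon T+O_\epsilon(V_T+1).$$
Minimize over $j$, and let $\epsilon$ tend to zero slowly enough with $T$. This proves achievability.

**Known budget.** For each $Q$ and $\gamma$, the minimax theorem gives
$$\min_p\sup_M\mathbb E_{a\sim p}\big[\ell_M(a)-\gamma c_M(a,Q)\big]=\sup_w\min_a\big[\ell_w(a)-\gamma c_w(a,Q)\big]\le v(\gamma).$$
So the function $\phi\mapsto v(\gamma)+\gamma\phi$ satisfies (6), and the best $\gamma$ gives the upper bound. The lower bound is Theorem III.1, since three changes have variation at most $3$. ∎

### E. Proof of Theorem V.1

**Lower bound.** Use Bernoulli models. The base model has means $(1/2,0,\dots,0)$, and its laws form the script. For $i=2,\dots,K$, model $i$ raises the mean of arm $i$ to $1$ and has weight $\beta=1/(2(1+\gamma))$. The base model has the remaining weight. This is possible when $1+\gamma\ge(K-1)/2$.

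On arm $1$, $\ell_w-\gamma c_w$ equals $(K-1)\beta/2$. On every other arm it equals
$$\frac{1-(K-1)\beta}2+(K-2)\beta-\gamma\beta=\frac{(K-1)\beta}2 .$$
With $\phi=\Phi/T$, it follows that
$$v(\gamma)+\gamma\phi\ge\frac{K-1}{4(1+\gamma)}+(1+\gamma)\phi-\phi\ge\sqrt{(K-1)\phi}-\phi .$$
For smaller $\gamma$, monotonicity gives $v(\gamma)\ge1/2\ge\sqrt{(K-1)\phi}$. Hence $\rho(\phi)\ge\sqrt{(K-1)\phi}-\phi$, and Theorem III.1 applies.

**Upper bound.** Let $\Gamma=\frac12\sqrt{(K-1)T/\Phi}$. The assumption on $\Phi$ gives $\Gamma\ge K\ge2$. Run update (5) on the $K$ arms with $\alpha=1/(T+1)$. Draw $a_t\sim w_t$ and set
$$s_t(k)=-(1-\tilde X_t)\,\omega_t\mathbf 1[a_t=k],\qquad\omega_t=\min\{\Gamma,1/w_t(a_t)\}\in[1,\Gamma].$$
Then $\mathbb E\langle w_t,s_t^2\rangle\le K$, and
$$\langle w_t,s_t\rangle\le-(1-X_t)+(\tilde X_t-X_t)+(1-\Gamma w_t(a_t))_+ .$$
The last term has conditional mean $\sum_aw_t(a)(1-\Gamma w_t(a))_+$. Each summand is at most $1/(4\Gamma)$, and the summand of the heaviest arm is zero. So this mean is at most $(K-1)/(4\Gamma)$.

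Let $k_t$ be an arm determined before $a_t$ is drawn. The variable $(1-X_t)\omega_t\mathbf 1[a_t=k_t]$ has conditional mean at most $1-\mu_t^{k_t}$. In $s_t(k_t)$ minus the displayed bound, the coefficient of $\tilde X_t-X_t$ is $\omega_t\mathbf 1[a_t=k_t]-1$. Its absolute value is at most $\Gamma-1$. Hence
$$\mathbb E[\mu_t^{k_t}-\mu_t^{a_t}]\le\mathbb E\big[s_t(k_t)-\langle w_t,s_t\rangle\big]+\frac{K-1}{4\Gamma}+(\Gamma-1)\mathbb E|\tilde X_t-X_t| .$$

Start $k_t$ at a best arm, and reset it to a best arm whenever its gap exceeds $\xi$. It changes at most $2V_T/\xi$ times. Lemma 1 with $\eta=\sqrt{H/(KT)}$ gives
$$R_T\le\frac{(K-1)T}{4\Gamma}+(\Gamma-1)\Phi+\xi T+2\sqrt{KTH},\qquad H=O\big((1+V_T/\xi)\ln(KT)\big).$$
The first two terms sum to $\sqrt{(K-1)\Phi T}-\Phi$. Take $\xi=(KV_T\ln(KT)/T)^{1/3}$. If $\xi\le1$, the other two terms are $O(\xi T)$. If $\xi>1$, the claim follows from $R_T\le T$. ∎

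### F. Proof of Theorem V.2

Here $\ell_\theta(a)=(\|\theta\|-\langle\theta,a\rangle)/2$.

**Lower bound.** Give weight $1-\beta$ to $\theta=e_1/2$, whose laws form the script. Spread weight $\beta$ evenly over $(e_1\pm e_j)/2$ for $j=2,\dots,d$. For an arm $a$, let $x=\|(a_2,\dots,a_d)\|$. Then
$$\ell_w(a)=\frac{1-a_1}4+\frac{(\sqrt2-1)\beta}4\ge\frac{x^2}8+\frac\beta{10},\qquad c_w(a,Q)\le\frac{\beta x}{4\sqrt{d-1}} .$$
Minimizing over $x$ gives
$$v(\gamma)\ge\frac\beta{10}-\frac{\gamma^2\beta^2}{8(d-1)} .$$
With $\beta=\min\{1,0.4(d-1)/\gamma^2\}$, this is at least $\beta/20$. Hence $\rho(\phi)=\Omega((d\phi^2)^{1/3})$ for $\phi\le1/\sqrt d$, and Theorem III.1 applies.

**Scores for the upper bound.** Run update (5), with $\alpha=1/(T+1)$ and $\eta\le1/2$, on a $(1/T)$-net of the parameter ball of size at most $(3T)^d$. We replace the median by Huber's location estimate [21].

Fix $\kappa>0$. For the pulled arm $a$, write $\mu_\theta=\mu_\theta(a)$, and let $\sigma_\theta$ be $(\mu_\theta-m)/(4\eta\kappa)$ clipped to $[-1,1]$. By continuity we can choose $m\in[0,1]$ with $\mathbb E_w\sigma_\theta=0$, where $w=w_t$. Set
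$$s_t(\theta)=\ell_\theta(a)+\kappa\sigma_\theta(\tilde X_t-\mu_\theta).$$
Since $\eta\kappa|\sigma_\theta|\le1/4$, we have $\eta s_t\le1$.

Put $g(y)=\min\{\kappa|y|,\,y^2/(4\eta)\}$. Then $\kappa\sigma_\theta(\mu_\theta-m)=g(\mu_\theta-m)$ and $4\eta\kappa^2\sigma_\theta^2\le g(\mu_\theta-m)$. Therefore
$$\langle w,s_t\rangle+\eta\langle w,s_t^2\rangle\le J(a):=2\ell_w(a)-\tfrac12\mathbb E_w\,g(\mu_\theta-m).$$

The function $h(y)=\inf_z\{\kappa|y-z|+z^2/(4\eta)\}$ is even and convex, and $g/4\le h\le g$. Write $\mathbb E_w\theta=re$ with $r\ge0$ and $\|e\|=1$, and let $u=\theta-re$. The number $\langle u,a\rangle/4$ is the average of $\mu_\theta-m$ and $m-\mathbb E_w\mu_\theta$. Convexity thus gives
$$\mathbb E_w\,g(\mu_\theta-m)\ge\mathbb E_w\,h(\mu_\theta-m)\ge\mathbb E_w\,h(\langle u,a\rangle/4).$$

**Choice of the arm.** The agent plays $a=\sqrt{1-x^2}\,e+x\zeta$, where $\zeta$ is uniform on the unit sphere orthogonal to $e$ and
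$$x^2=\min\{1/2,\ A_0d/\kappa^2+A_0\eta d/r\}.$$
Here $A_0$ is a large absolute constant, and $x^2=1/2$ if $r=0$.

Let $u_\perp$ be the part of $u$ orthogonal to $e$. By the symmetry of $\zeta$, $\mathbb E_\zeta|\langle u,a\rangle|$ is at least each of $\sqrt{1-x^2}\,|\langle u,e\rangle|$ and $x\,\mathbb E|\langle u_\perp,\zeta\rangle|$. It is therefore $\Omega(x\|u\|/\sqrt d)$. We also have $\mathbb E_wu=0$ and
$$\|\theta\|-r-\langle e,u\rangle\le\min\{2\|u\|,\ \|u\|^2/(2r)\}.$$
Jensen's inequality for $h$ now gives, for an absolute constant $c_0>0$,
$$\mathbb E_\zeta J(a)\le rx^2+\mathbb E_w\Big[\min\Big\{2\|u\|,\frac{\|u\|^2}{2r}\Big\}-c_0\min\Big\{\frac{\kappa x\|u\|}{\sqrt d},\frac{x^2\|u\|^2}{\eta d}\Big\}\Big].$$

We claim that $\mathbb E_\zeta J(a)=O(d/\kappa^2+\eta d)$. If $A_0d/\kappa^2>1/4$, this follows from $J\le2$. Otherwise $c_0\kappa x/\sqrt d\ge c_0\sqrt{A_0}\ge2$, and there are two cases.

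- If $x^2<1/2$, then $c_0x^2/(\eta d)\ge c_0A_0/r\ge1/(2r)$. The bracket is nonpositive, and $rx^2\le A_0d/\kappa^2+A_0\eta d$.
- If $x^2=1/2$, then $r\le4A_0\eta d$. The bracket is at most $\sup_{y\ge0}\{2y-c_0y^2/(2\eta d)\}=2\eta d/c_0$.

This proves the claim.

**Regret.** Let $\hat\theta_t$ be the net point nearest to $\theta_t$, with a fixed rule for ties. This sequence has at most $S$ changes. As in (10),
$$\mathbb E[s_t(\hat\theta_t)]\ge\mathbb E[\ell_{\theta_t}(a_t)]-\kappa\,\mathbb E|\tilde X_t-X_t|-(1+\kappa)/T .$$
By Lemma 1, with $H=O(Sd\ln T)$,
$$R_T\le O(dT/\kappa^2+\eta dT)+\kappa(\Phi+1)+1+H/\eta .$$
Take $\kappa=(dT/\Phi)^{1/3}$ and $\eta=\sqrt{H/(dT)}$. If this $\eta$ exceeds $1/2$, the stated bound follows from $R_T\le T$. ∎
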